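\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\ahead}{\mathsf{ahead}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\bet}{\mathsf{bet}}

\begin{document}

\title{On the Existence of Approximate Nash Equilibrium\\
When Time Bounds Are Unequal or Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern, Pass, and Reichman showed that a game may have no approximate Nash
equilibrium when both players are limited to $T$ steps and coin tosses count as
steps. We ask whether this depends on the time bounds being equal and known. We
consider their step-bounded machines, which may have any number of states, in
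simultaneous-move Bayesian games with utilities in $[0,1]$. Every 2-player
zero-sum game has an $\epsilon$-equilibrium for all but $O(T\log T/\epsilon)$ of
the $T^2$ pairs of bounds up to $T$, and this is tight for
$(\log T)/T\le\epsilon\le1/5$. In general games unequal bounds do not suffice:
one explicit game has no $\epsilon_0$-equilibrium, for a small absolute constant
$\epsilon_0$, under any pair of publicly known bounds of at least 600 steps.

What restores equilibrium is secrecy. Suppose that the bounds of a fixed number
of players lie in $[T,2T]$, are independent given a public signal, and are
otherwise private. Let $\kappa$ be the largest probability with which a player's
bound can be located, from the signal, in a window of $\log T$ steps. For large
$T$, the best ex ante equilibrium error that can be guaranteed in all games lies
between $\Omega(\kappa^2)$ and $O(\kappa)$. The existence proof also applies to
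polynomial games played by nonuniform circuits of secret size.
\end{abstract}

\section{Introduction}

Competitors who rely on computation rarely own identical machines, and rarely
know exactly what machines their rivals own. A trading firm does not publish its
latency, and a mining pool can only estimate the capacity of another. Models of
resource-bounded players usually ignore this, and give all players the same
commonly known bound. In such models equilibrium can fail to exist. Is this
failure caused by the resource bounds themselves, or by the assumption that they
are equal and known?

Our starting point is the work of Halpern, Pass, and Reichman \cite{HPR,HPR19},
who give two examples of non-existence. In the first, polynomial-time players
race to invert one-way functions, and each would always like a larger exponent.
In the second, two players with $T$ steps each play matching pennies and then
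compete to print the longer string. A player who tosses a coin loses the printing
contest, and a player who does not loses at matching pennies. In both examples the
opponents are evenly matched.

We give each player his own time bound, which we call his \emph{budget}. Unless we
say otherwise, machines are those of the second example, moves are simultaneous,
and utilities lie in $[0,1]$. We first find that, in 2-player zero-sum games,
non-existence is exceptional. Whatever the game, only $O(T\log T/\epsilon)$ of the
$T^2$ pairs of budgets up to $T$ can lack an $\epsilon$-Nash equilibrium
($\epsilon$-NE). For $(\log T)/T\le\epsilon\le1/5$, a variant of the printing
contest attains this bound (Theorem~\ref{thm:zero}).

One might expect the same in every game. Utilities are bounded, so a few more
steps can matter at only a few budgets. This reasoning holds the opponent's
behavior fixed, however, and an opponent who knows my budget can place the finish
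line exactly where my last steps matter. We construct a game, the \emph{ratchet
game}, in which incentives force him to do so. It yields a single game that has no
$\epsilon_0$-NE for \emph{any} pair of public budgets of at least 600 steps, where
$\epsilon_0$ is a very small absolute constant (Theorem~\ref{thm:public}).

The reasoning becomes valid once budgets are secret. We prove that if each player
can pass himself off as a slightly slower player without being detected, then every
game has an approximate equilibrium, with utilities averaged over the budgets
(Theorem~\ref{thm:secret}). Together with the ratchet game, this gives our main
result (Theorem~\ref{thm:main}). For a fixed number of players, with budgets in
$[T,2T]$ that are independent given a public signal and otherwise private,
\begin{quote}
every game has an $o(1)$-NE if and only if no budget can be predicted to within
$\log T$ steps, except with probability $o(1)$.
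\end{quote}
For example, if the budgets are secret, independent, and uniform on $W$ consecutive
values, where $\log T\le W\le T$, then the worst-case error is $\Theta(\log T/W)$.

The existence theorem also bears on the first example of \cite{HPR}. If a
polynomial game is played by circuits of size $n^r$, with secret independent
exponents spread evenly over many values, then there is a profile in which even a
fixed polynomial increase in size is worth little on average
(Corollary~\ref{cor:circuits}). This is a statement about nonuniform players; we
make no such claim for uniform ones. Finally, the scale $\log T$ is special to
simultaneous moves. When moves are observed, no distribution on $[T,2T]$ is enough,
but secret independent budgets of uncertain order of magnitude are
(Theorem~\ref{thm:observed}).

Earlier existence theorems for machine games change the cost of computation.
Halpern and Pass \cite{HP} obtain equilibria when randomization is free, Fortnow
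and Santhanam \cite{FS} replace time bounds by discounting, and \cite{HPR19} obtains
$\epsilon$-NE for machines with no time bound. Here bounds remain strict and every
coin toss is charged. Players of unequal strength have been studied in repeated
games between automata \cite{BenPorath}, but there players mix over machines for
free, so existence is not at issue.

Our use of private information recalls Harsanyi's purification \cite{Harsanyi}, in
which private information replaces coins. A secret budget plays a different role: it
makes the time spent on coins cheap. The argument is closer to the way differential
privacy yields approximate truthfulness \cite{MT}. To keep the number of coins small
we use the sampling method of \cite{Althofer,LY,LMM}, and our hide-and-seek gadgets
adapt the matching support lower bounds \cite{Althofer,FNS}. The ratchet game borrows
the forward, backward, and default motion of Hirsch, Papadimitriou, and Vavasis
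\cite{HPV}, which also underlies lower bounds for approximate equilibria
\cite{Rubinstein,BR}.

\section{Preliminaries}

A \emph{game} is a finite $k$-player normal-form Bayesian game whose types and actions
are bit strings and whose utilities lie in $[0,1]$. Types may be correlated. A 2-player
game is \emph{zero-sum} if the two utilities always add up to 1. We write $V_i$ for
the expected utility of player $i$, and $[E]$ for the indicator of an event $E$.
Logarithms are to base 2.

We count steps as in \cite[Section 4]{HPR}. A machine receives its type on an input
tape, and sees the symbol under its head, which is initially the first one. In one step
it may advance the head, print a bit, or toss a coin of any bias. Its action is the
string that it prints. It may have any number of states, so work tapes would add
nothing. When no machine has more than $\ell$ steps, we take the actions to be all
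strings of length at most $\ell$.

For $b\ge0$, let $\M_i(b)$ be the set of strategies of player $i$ computed by machines
that never take more than $b$ steps. Let $\D_i(b)\subseteq\M_i(b)$ consist of those
computed by deterministic machines. These sets are nonempty and grow with $b$. We use
three properties.
\begin{itemize}
\item[(P1)] Every member of $\M_i(b)$ is a mixture of members of $\D_i(b)$.
\item[(P2)] The even mixture of two members of $\M_i(b)$ lies in $\M_i(b+1)$.
\item[(P3)] On a given input, at most $2^j$ runs of a $b$-step machine print $b-j$ or
more bits.
\end{itemize}
For (P1), fix the outcomes of the coins. For (P2), begin with a fair coin toss. For
(P3), note that such runs toss at most $j$ coins, and that a binary tree has at most
$2^j$ leaves of depth at most $j$.

\begin{definition}
An \emph{environment} consists of a finitely supported random vector
$(z_1,\ldots,z_k)$ of \emph{signals}, independent of the types, and of \emph{budgets}
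$b_i=b_i(z_i)\ge0$. Budgets are \emph{public} if each $z_i$ is the vector of all
budgets, and \emph{secret} if $z_i=b_i$. The environment is \emph{standard} if
$z_i=(s,b_i)$, where $s$ is a public signal and $b_1,\ldots,b_k$ are independent given
$s$.
\end{definition}

Standard environments include both public budgets and independent secret ones. A
player chooses his machine after seeing his signal.

\begin{definition}
A \emph{plan} for player $i$ assigns to each signal $z_i$ a strategy in
$\M_i(b_i(z_i))$. Given a profile of plans, the \emph{regret} of a player is the most
that he can add to his expected utility by switching to another plan. The profile is
an \emph{$\epsilon$-NE} if every regret is at most $\epsilon$.
\end{definition}

If all budgets equal $T$, this is the notion of \cite[Section 4]{HPR}. In general the
notion is ex ante: a player's regret is the average of his regrets conditional on each
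signal, and these are nonnegative.

In games without types, we bound regret from below by \emph{rewriting} a player's
action. That is, we replace it by a string no longer than his budget, chosen as a random
function of his signal and his original action. His regret is at least his gain from
any rewriting. Indeed, a rewriting gives a mixture of affordable strings for each
signal, and a deterministic machine can print the best of them.

\section{Equilibrium With Respect to Secret Time Bounds}

Nash's theorem provides mixtures of machines, but these may need many coins. We begin by
showing that the number of coins can be made logarithmic in the length of an action,
however large the type spaces are. This is the argument of \cite{Althofer,LY,LMM},
applied one type at a time.

\begin{lemma}\label{lem:sample}
Let $\sigma$ be a profile of mixtures of pure strategies in a $k$-player game whose
actions have length at most $\ell\ge2$. Let $L\ge0$ be an integer and put
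$\xi=k^2\sqrt{\ell/2^L}$. There are uniform mixtures $\hat\sigma_i$ of $2^L$ (not
necessarily distinct) strategies from the support of $\sigma_i$ such that, for every
player $i$ and every strategy $d$ of that player,
\[
|V_i(d,\hat\sigma_{-i})-V_i(d,\sigma_{-i})|\le\xi .
\]
\end{lemma}

\begin{proof}
Form each $\hat\sigma_j$ from $K=2^L$ independent samples of $\sigma_j$. Fix a player
$i$ and a type $t_i$. Let $X(t_i,a)$ be the change in the conditional expected utility of
action $a$ when $\sigma_{-i}$ is replaced by $\hat\sigma_{-i}$. Make this replacement one
opponent at a time. Given the samples of the other players, the change caused by opponent
$j$ is an average of $K$ independent centered variables, each confined to an interval of
length 1.

By Hoeffding's lemma, the expected largest absolute value among $N$ such averages is at
most $\sqrt{\ln(2N)/(2K)}$. There are $N<2^{\ell+1}$ actions, so this is at most
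$\sqrt{\ell/K}$. Hence $\sum_i\E_{t_i}\max_a|X(t_i,a)|$ has expectation at most $\xi$. Any
samples for which it is at most $\xi$ have the required property.
\end{proof}

We next say what it means for a player to pass as a slower one.

\begin{definition}
Player $i$ can \emph{understate his budget by $w$ with error $\delta$} if there is a
randomized map $\phi$, from his signals to his signals and an extra symbol $\bot$, such
that
\begin{itemize}
\item with probability 1, either $\phi(z_i)=\bot$ or $b_i(\phi(z_i))\le b_i(z_i)-w$;
\item $(\phi(z_i),z_{-i})$ and $(z_i,z_{-i})$ are at total variation distance at most
$\delta$.
\end{itemize}
\end{definition}

The next theorem allows a deviating player $\Delta$ extra steps. Taking $\Delta=0$ gives
an approximate equilibrium. Taking $\Delta>0$ shows in addition that nobody gains much by
escalating.

\begin{theorem}\label{thm:secret}
Let $\ell$, $L$, and $\xi$ be as in Lemma~\ref{lem:sample}, and let $\Delta\ge0$. Suppose
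that every player can understate his budget by $L+\Delta$ with error $\delta$. Then every
game with actions of length at most $\ell$ has a profile of plans in which no player gains
more than $\delta+2\xi$ by deviating, even if he may exceed his budget by $\Delta$.
\end{theorem}

\begin{proof}
Fix a default strategy $e_i\in\D_i(0)$ for each player. Consider the finite auxiliary game
in which a pure strategy of player $i$ assigns to each signal $z_i$ a member of
$\D_i(b_i(z_i)-L)$, or the default if $b_i(z_i)<L$. Let $\sigma$ be a mixed Nash
equilibrium of this game.

Apply Lemma~\ref{lem:sample}, treating signals as parts of the types. At a signal $z_i$,
the mixture $\hat\sigma_i$ is either the default or a uniform mixture of $2^L$ members of
$\D_i(b_i(z_i)-L)$. By (P2), $\hat\sigma$ is a profile of plans. Every sampled strategy is
a best response to $\sigma_{-i}$ in the auxiliary game, so
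\begin{equation}\label{eq:stay}
V_i(\hat\sigma)\ge V_i(\sigma)-\xi .
\end{equation}

Now let $d$ be a deviation of player $i$ that exceeds his budget by at most $\Delta$. By
(P1) we may assume that it is deterministic. Define $d'$ as follows: on signal $z_i$, draw
$z'=\phi(z_i)$ and play $d(z')$, or play $e_i$ if $z'=\bot$. Since
$b_i(z')+\Delta\le b_i(z_i)-L$ when $z'\ne\bot$, this is a mixed strategy of the auxiliary
game. Thus $V_i(d',\sigma_{-i})\le V_i(\sigma)$.

Signals are independent of types, so $V_i(d',\sigma_{-i})$ and $V_i(d,\sigma_{-i})$ are the
expectations of one $[0,1]$-valued function at $(\phi(z_i),z_{-i})$ and at $(z_i,z_{-i})$,
respectively. They therefore differ by at most $\delta$. It follows that
\[
V_i(d,\hat\sigma_{-i})\le V_i(d,\sigma_{-i})+\xi\le V_i(\sigma)+\delta+\xi .
\]
Comparing with (\ref{eq:stay}) completes the proof.
\end{proof}

The budgets in Theorem~\ref{thm:secret} may be correlated. Suppose, for instance, that each
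secret budget is a hidden common level of technology plus an independent term that is
uniform on $W$ consecutive integers. Subtracting an integer $w$ then understates the budget
with error at most $w/W$.

In a standard environment, all that is needed is that budgets be hard to predict. Define
\[
Q_i(w)=\E_s\Big[\max_a\,\Pr[\,a\le b_i<a+w\mid s\,]\Big].
\]
This is the best probability with which an observer of $s$ can place $b_i$ in a window of
length $w$.

\begin{lemma}\label{lem:shift}
In a standard environment, player $i$ can understate his budget by $w>0$ with error
$Q_i(w)$.
\end{lemma}

\begin{proof}
Condition on $s$, and let $Q$ be the maximum in the definition of $Q_i(w)$. Write
$b_i=\beta(u)$, where $\beta$ is a nondecreasing step function and $u$ is uniform on
$(0,1)$. The player draws $u$ given $b_i$. He reports $(s,\beta(u-Q))$ if $u>Q$, and $\bot$
otherwise. Given $s$, the report is independent of the other budgets, and its law is at
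distance $Q$ from that of his signal.

With probability 1, neither $u$ nor $u-Q$ is a jump point of $\beta$. If then
$\beta(u)-\beta(u-Q)<w$, the window of length $w$ that starts at $\beta(u-Q)$ would have
probability greater than $Q$, which is impossible.
\end{proof}

Theorem~\ref{thm:secret} uses only (P1) and (P2), and these also hold when the resource is
the logarithm of circuit size. So the theorem applies to the polynomial games of
\cite{HPR}, including the one-way function game.

\begin{corollary}\label{cor:circuits}
Let $G_1,G_2,\ldots$ be $k$-player games in which the actions of $G_n$ have length at most
$n^c$, and fix positive integers $c,d,R$. Suppose that in $G_n$ player $i$ uses a randomized
circuit of size $n^{r_i}$. Suppose also that the $r_i$ are secret, independent, and uniform
on $R$ consecutive integers greater than $c$. Then $G_n$ has a profile in which no player
gains more than $(c+d+2)/R+o(1)$ ex ante, even by using circuits of size $n^{r_i+d}$.
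\end{corollary}

\begin{proof}
Let $m=O(n^c)$ gates suffice to output a constant action, and to select one of two actions
according to a random bit. Redefine $\M_i(b)$ and $\D_i(b)$ using circuits with at most
$(2^{b+1}-1)m$ gates. Then (P1) and (P2) hold. Take $L=\lceil(c+1)\log n\rceil$ and
$\Delta=d\log n$, so that $\xi=o(1)$. Consecutive exponents correspond to budgets that are
$(1-o(1))\log n$ apart. For large $n$, a window of length $L+\Delta$ therefore contains at
most $c+d+2$ of them. Apply Lemma~\ref{lem:shift} and Theorem~\ref{thm:secret}.
\end{proof}

\section{Zero-Sum Games With Public Time Bounds}

In zero-sum games secrecy is not needed, because the value of the game is monotone in each
budget. To see how many exceptional budgets there can be, we use the following \emph{race
game}. It is the printing contest of \cite{HPR} with several finish lines, and with
hide-and-seek in place of matching pennies.

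The game has no types. Its parameters are integers $\lambda,r\ge1$ and a nondecreasing
integer-valued function $f$. Here and below, fields are read from a string as if it were
followed by infinitely many zeros. Player 1 prints $x$, whose first $\lambda+1$ bits name a
hiding place. Player 2 prints $x'$, whose first $2^{\lambda+1}$ bits are the indicator vector
of a set $S$ of places. If more than half of the places are marked, $S$ is taken to be empty.
The game is zero-sum, and the utility of player 1 is
\[
\frac1r\left(\left\lfloor\frac{|x|-f(|x'|)}{\lambda}\right\rfloor
+[\text{the place is not in }S]\right),
\]
truncated to $[0,1]$.

\begin{theorem}\label{thm:zero}
For all $T\ge2$ and $\epsilon>0$, every 2-player zero-sum game has an $\epsilon$-NE for all
but $O(T\log T/\epsilon)$ pairs of public budgets in $\{1,\ldots,T\}^2$. If $T$ is large and
$(\log T)/T\le\epsilon\le1/5$, then some zero-sum game has no $\epsilon$-NE for
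$\Omega(T\log T/\epsilon)$ of these pairs. The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $v(b_1,b_2)$ be the value, to player 1, of the game in which the players mix freely over
$\D_1(b_1)$ and $\D_2(b_2)$. Put $L=\lceil\log(16T^3)\rceil$, so that $\xi\le1/T$ in
Lemma~\ref{lem:sample}.

Suppose that $b_1,b_2\ge L$. Let $\sigma_1$ be an optimal strategy for budgets $(b_1-L,b_2)$,
and $\sigma_2$ an optimal strategy for budgets $(b_1,b_2-L)$. By (P2), the sampled mixtures
$\hat\sigma_1,\hat\sigma_2$ fit the budgets $(b_1,b_2)$. By (P1), no deviation gives player 1
more than $v(b_1,b_2-L)+1/T$, and no deviation of player 2 holds him below
$v(b_1-L,b_2)-1/T$. So the two regrets add up to at most
\[
\big(v(b_1,b_2-L)-v(b_1,b_2)\big)+\big(v(b_1,b_2)-v(b_1-L,b_2)\big)+2/T .
\]
The sum of the first difference over $b_2$ telescopes to at most $L$, and so does the sum of
the second over $b_1$. For the at most $2TL$ pairs with a budget below $L$, use any profile.
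The larger regret, summed over all pairs, is then at most $4TL+2T$. It exceeds $\epsilon$ for
at most $(4TL+2T)/\epsilon$ pairs.

For the lower bound, take the race game with $\lambda=\lfloor\log T\rfloor-2$,
$r=\lfloor1/(5\epsilon)\rfloor$, and $f$ the identity. Consider budgets with
$T/2\le b_2\le3T/4$ and $0\le b_1-b_2<r\lambda$. Since $r\lambda\le T/5$, these pairs lie in
$\{1,\ldots,T\}^2$, and there are $\Omega(T\log T/\epsilon)$ of them. Let
$j=\lfloor(b_1-b_2)/\lambda\rfloor$, and fix any profile.

By rewriting his action to have length $b_1$ and a uniformly random place, player 1 gets at
least $(j+1/2)/r$. By (P3), at most $2^{\lambda-1}$ runs of his original machine print
$b_2+j\lambda$ or more bits. Player 2 can print $b_2$ bits and mark the places of all these
runs, which holds player 1 to $j/r$. So one of the players has regret at least
$1/(4r)>\epsilon$.
\end{proof}

\section{Games With No Equilibrium for Predictable Time Bounds}

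In the race game the finish lines are fixed by the rules, so most budgets miss them. We now
construct a game in which the players move the line to the budget.

The \emph{ratchet game} is played by Alice and Bob, and has no types. Alice names an integer,
and Bob is paid for forecasting it. His forecast sets a target for her. A confident forecast
moves the target forward, a less confident one moves it backward, and a poor one resets it to
0. The backward motion rules out equilibria in which Alice divides her probability between 0
and one other location. Bob also resets the target when he doubts that Alice will print as many
bits as he forecasts. The forecast can then come to rest only near Alice's budget, where she has
no time left to hide.

The parameters are integers $\lambda\ge1$ and $C_0\ge0$, and reals $p\in[0,1]$ and
$\tau\in(0,1/2]$. Put $h=2\lambda+5+\lceil\log(1/\tau)\rceil$ and $\omega=10^{-7}$. Integers
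are written in binary with the least significant bit first, so trailing zeros serve as padding.
\begin{itemize}
\item Alice prints a string $x$. Its first $h$ bits are her \emph{place}, and the rest is an
integer. Her \emph{claim} $c$ is the smaller of this integer and $\max(C_0,2|x|)$.
\item Bob prints a \emph{report}. It consists, in this order, of a list $S$ of
$2^{2\lambda+4}$ places, two 12-bit \emph{forecasts} $f_0,f_1\in[0,1)$, a bit $g$, and an
integer $y\ge0$.
\end{itemize}
Put $q=f_0+f_1$ and $\zeta=y+f_1+50q-47$. The \emph{target} of the report is
$\max(0,\lfloor\zeta\rfloor)$ if $g=1$ and $q\ge0.9$, and is 0 otherwise. Define
\begin{gather*}
\hit=[c\text{ equals the target}],\qquad \ahead=[\,|x|\ge y+2\,],\\
\free=\begin{cases}
0&\text{if }|x|<y-\lambda-1,\\
1&\text{if }|x|>y+\lambda+2,\\
[\text{the place is not in }S]&\text{otherwise,}
\end{cases}\\
\score=2f_0[c=y]+2f_1[c=y+1]-f_0^2-f_1^2,\qquad \bet=g\cdot\big([\,|x|\ge y\,]-p\big).
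\end{gather*}
Here $\score$ is Brier's quadratic scoring rule \cite{Brier}. The utilities of Alice and Bob
are, respectively,
\[
\frac{\hit+\ahead+\free}{3}\qquad\text{and}\qquad\frac{3+\score+\omega(\bet-\free)}{5}.
\]

\begin{lemma}\label{lem:ratchet}
Suppose that the two budgets are independent secret integers, and let $b$ be Alice's budget.
Suppose that
\begin{itemize}
\item[(i)] $\max(C_0,2b)$ has the same value $C$ for every possible $b$;
\item[(ii)] both budgets are always at least $2^{2\lambda+4}h+25+\lceil\log(C+1)\rceil$;
\item[(iii)] $\Pr[b\ge a]\ge p+\tau$ and $\Pr[b\ge a+\lambda]\le p-\tau$ for some integer
$a\ge0$.
\end{itemize}
Then the ratchet game has no $\epsilon$-NE for $\epsilon=10^{-12}\tau$.
\end{lemma}

\begin{proof}
Suppose that there is one. Bob's report is independent of $(b,x)$. Let $\mu_j=\Pr[c=j]$; by (i),
$\mu$ is supported on $\{0,\ldots,C\}$. Let $y^*\ge0$ maximize $\mu_y+\mu_{y+1}$, and call the
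maximum $W$. Put $\eta=0.001$.

\medskip\noindent\emph{Step 1: Bob's reports are accurate.}
We measure a report by its expected value of $\score+\omega(\bet-\free)$. By (i) and (ii),
$C\ge b+\lambda+2$ always. So a report with $y>C$ is worth at most 0, while the report with $y=C$
and $f_0=f_1=g=0$ is worth 0. Hence some best report has $y\le C$, and by (ii) Bob can always
afford it. Call a report \emph{good} if it is within $\omega\tau/4$ of the best. By Markov's
inequality, Bob's report is good except with probability $20\epsilon/(\omega\tau)\le0.001$.

Flipping $g$ changes the value of a report by $\omega\,|\Pr[|x|\ge y]-p|$. So, in a good report,
\begin{equation}\label{eq:bet}
g=1\ \text{ if }\ \Pr[|x|\ge y]\ge p+\tau/2,\qquad
g=0\ \text{ if }\ \Pr[|x|\ge y]\le p-\tau/2 .
\end{equation}

The expected $\score$ of a report is
\[
F(y)-(f_0-\mu_y)^2-(f_1-\mu_{y+1})^2,\qquad\text{where }F(y)=\mu_y^2+\mu_{y+1}^2 .
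\]
Rounding the forecasts costs at most $2^{-23}$, and $\bet-\free$ ranges over an interval of length
2. Since $2^{-23}+2\omega+\omega\tau/4<\eta^2$, a good report satisfies
\[
|f_0-\mu_y|\le\eta,\qquad|f_1-\mu_{y+1}|\le\eta,\qquad F(y)\ge F(y^*)-\eta^2 .
\]
In particular, $q\le W+2\eta$. We claim that, if $W\ge0.898$, then also
\begin{equation}\label{eq:good}
|y-y^*|\le1,\qquad q\ge W-3\eta,\qquad
\big|(y+f_1)-(y^*+\mu_{y^*+1})\big|\le3(1-W)+3\eta .
\end{equation}
The first inequality holds because $F(y^*)\ge W^2/2>0.4$, whereas $F(y)\le(1-W)^2$ if
$|y-y^*|>1$. The other two are immediate if $y=y^*$. Otherwise the pairs $\{y,y+1\}$ and
$\{y^*,y^*+1\}$ share one point. Let $e$ and $e^*$ be the masses of their respective unshared
points. Then $e\le1-W$ and $e^2\ge(e^*)^2-\eta^2$, so $e^*\le e+\eta$. This gives
$\mu_y+\mu_{y+1}\ge W-\eta$, and hence the second inequality. The distance between $y+\mu_{y+1}$
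and $y^*+\mu_{y^*+1}$ is $1-W+e+e^*$ if $y=y^*+1$, and $1-W+2e^*$ if $y=y^*-1$. This gives the
third.

\medskip\noindent\emph{Step 2: Alice follows the targets.}
By (i) and (ii), Alice can rewrite her action to have length $b$, any place, and any claim in
$\{0,\ldots,C\}$. For a fixed place, lengthening $x$ never decreases $\ahead$ or $\free$. We deduce
the following.
\begin{itemize}
\item[$(*)$] If the targets of all good reports lie in a set $J\subseteq\{0,\ldots,C\}$ with
$|J|\le3$, then $\mu(J)\ge0.999$.
\end{itemize}
Indeed, some claim in $J$ hits with probability at least $0.333$, and a claim outside $J$ hits with
probability at most $0.001$. Rewriting the claims outside $J$ shows that
$0.332\,(1-\mu(J))\le3\epsilon$.

\medskip\noindent\emph{Step 3: $W\ge0.898$ and $y^*\le a+\lambda$.}
If $W<0.898$, every good report has $q<0.9$, and so has target 0. Then $(*)$ gives $\mu_0\ge0.999$,
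a contradiction. Thus (\ref{eq:good}) applies from now on.

If $y^*>a+\lambda$, every good report has $y\ge a+\lambda$. Since $|x|\le b$, (iii) and
(\ref{eq:bet}) give $g=0$. Again $\mu_0\ge0.999$, which contradicts
$\mu_{y^*}+\mu_{y^*+1}\ge0.898$.

\medskip\noindent\emph{Step 4: $y^*\ge a-2$.}
Suppose that $y^*\le a-3$. Every good report has $y^*+1\le y+2\le a$. So a string of length at most
$y^*$ is ahead with probability at most $0.001$, and a string of length at least $a$ is ahead with
probability at least $0.999$. Padding Alice's strings shows that
\[
\Pr[\,b\ge a\text{ and }|x|\le y^*\,]\le3\epsilon/0.998\le\tau/2 .
\]
By (iii), $\Pr[|x|\ge y^*+1]\ge p+\tau/2$. By (\ref{eq:bet}), every good report has $g=1$.

By Step 1, the values of $\zeta$ in good reports lie in an interval of length at most
$6(1-W)+6\eta+250\eta<1$, and are less than $y^*+5$. Hence the numbers
$\max(0,\lfloor\zeta\rfloor)$ are confined to two consecutive integers, and are at most
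$y^*+4\le a+1\le C$. There are two cases.

If $W<0.903$, good reports have $q<0.905$, and so $\zeta<y^*+1.309-1.75<y^*$. Their targets form a
set $J$ of at most three integers, each of which is 0 or less than $y^*$. If $y^*=0$, then $(*)$
gives $W\ge0.999$. If $y^*>0$, then $J$ misses $\{y^*,y^*+1\}$, and $(*)$ gives $W\le0.001$. Both
are contradictions.

If $W\ge0.903$, good reports have $q\ge0.9$, so their targets are confined to two consecutive
integers. By $(*)$, $W\ge0.999$. Now (\ref{eq:good}) gives $q\ge0.996$ and
$\zeta\ge y^*-0.006+2.8$. So the targets miss $\{y^*,y^*+1\}$, which contradicts $(*)$.

\medskip\noindent\emph{Step 5: Alice cannot hide.}
Let $I=\{a,\ldots,a+\lambda-1\}$, so that $\Pr[b\in I]\ge2\tau$. By Steps 3 and 4, every good report
has $a-3\le y\le a+\lambda+1$. Let $E$ be the event that $b\in I$ and the report is good, and let
$Z=[\,b\ge y-\lambda-1\,]$. Then $\Pr[E]\ge1.998\,\tau$, and on $E$ we have $Z=1$ and
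$b\le y+\lambda+2$.

First let Alice keep her claim, print $b$ bits, and choose a uniformly random place. A list contains
at most a fraction $2^{2\lambda+4-h}\le\tau/2$ of the places. So this rewriting makes the
expectation of $\free$ at least $\E Z-\tau/2$, without lowering $\hit$ or $\ahead$.

Next let Bob change only his list, so that it includes the place of every run of Alice with
$b\in I$ and $|x|\ge a-\lambda-4$. By (P3), there are at most
$\sum_{b\in I}2^{\,b-a+\lambda+4}<2^{2\lambda+4}$ such runs. After this rewriting, $\free\le Z$
always, and $\free=0$ on $E$. So the expectation of $\free$ is at most $\E Z-1.998\,\tau$.

The two expectations differ by more than $\tau$. But the first rewriting can raise the expectation
of $\free$ by at most $3\epsilon$, and the second can lower it by at most $5\epsilon/\omega$. Since
$3\epsilon+5\epsilon/\omega<\tau$, this is a contradiction.
\end{proof}

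For public budgets, one choice of parameters works for all budgets at once.

\begin{theorem}\label{thm:public}
There is a single 2-player game, defined on all pairs of strings, with a one-bit common type and
with polynomial-time computable utilities that take finitely many values, that has no
$10^{-13}$-NE for any pair of public integer budgets $b_1,b_2\ge600$.
\end{theorem}

\begin{proof}
Take the ratchet game with $\lambda=1$, $C_0=0$, and $p=\tau=1/2$, so that $h=8$. Let the common
type be a fair bit that says which player is Alice. Consider the value of the bit for which Alice has
the smaller budget $b$. A machine sees this bit before its first step, so a player can change his
behavior on this value alone. An $\epsilon$-NE therefore induces a $2\epsilon$-NE of the ratchet
game. Lemma~\ref{lem:ratchet} applies with $C=2b$ and $a=b$, because
$537+\lceil\log(2b+1)\rceil\le b$ for $b\ge600$.
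\end{proof}

We can now determine, for standard environments, when approximate equilibrium is guaranteed.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that the following holds for every $k\ge2$ and all
sufficiently large $T$. Consider a standard $k$-player environment with integer budgets in
$[T,2T]$, and let $\kappa=\max_iQ_i(\log T)$.
\begin{itemize}
\item[(a)] Every game has a $5\kappa$-NE.
\item[(b)] Some game has no $\gamma\kappa^2$-NE.
\item[(c)] If the public signal is constant, then some game has no $(\kappa/9)$-NE. This game is
zero-sum between two of the players and ignores the others.
\end{itemize}
\end{theorem}

\begin{proof}
Note that $\kappa\ge1/(T+1)$. For (a), take $\ell=2T$, $L=\lfloor4\log T\rfloor$, and $\Delta=0$.
Then $Q_i(L)\le4\kappa$, and $2\xi\le4k^2T^{-3/2}\le\kappa$ for large $T$. Apply
Lemma~\ref{lem:shift} and Theorem~\ref{thm:secret}.

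For (b) and (c), assume that player 1 attains $\kappa$. Only players 1 and 2 will affect the
utilities.

For (b), let $\lambda=\lfloor(\log T)/3\rfloor$. For each $s$, let $\{a_s,\ldots,a_s+\lambda-1\}$ be
a most likely set of $\lambda$ consecutive values of $b_1$, and let $\rho_s$ be its conditional
probability. Put $\rho=\E\rho_s$. Four such sets cover a window of length $\log T$, so
$\rho\ge\kappa/4$.

Use the ratchet game with player 1 as Alice, $C_0=4T$, and $\tau=\rho/8$. Condition (i) of
Lemma~\ref{lem:ratchet} holds with $C=4T$. Condition (ii) holds for large $T$, since
$2^{2\lambda+4}h=O(T^{2/3}\log T)$. Given $s$, condition (iii) holds with $a=a_s$ for a set of
values $p\in[0,1]$ of measure at least $\rho_s-2\tau$. By averaging, there is one $p$ for which it
holds with probability at least $\rho-2\tau=3\rho/4$ over $s$. For each such $s$, the conditional
regrets of the two players add up to more than $10^{-12}\tau$. So in every profile some player has
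regret more than
\[
\frac12\cdot\frac{3\rho}{4}\cdot\frac{10^{-12}\rho}{8}=\Omega(\kappa^2).
\]

For (c), let $\lambda=\lfloor\log T\rfloor-1$, and choose $I=\{a,\ldots,a+\lambda-1\}$ with
$\Pr[b_1\in I]\ge\kappa/2$. Use the race game with $r=1$ and with $f$ equal to the constant $a$. Fix
a profile. By printing $b_1$ bits with a uniformly random place, player 1 gets at least
$\Pr[b_1\ge a+\lambda]+\kappa/4$. By (P3), his machines for budgets in $I$ have fewer than
$2^\lambda$ runs in all that print $a$ or more bits. By marking their places, player 2 holds him to
$\Pr[b_1\ge a+\lambda]$. So one of the two has regret at least $\kappa/8$.
\end{proof}

\section{Games With Observed Moves}

Lemma~\ref{lem:sample} fails in extensive-form games, because a player who sees his opponent's move
can notice that it comes from a short list. This changes the amount of secrecy that is needed.

Consider a finite extensive-form game with utilities in $[0,1]$. Whatever a player observes is
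appended to his input tape. His machine keeps its state between moves, and has one more operation,
\emph{send}, which takes a step and ends the current move. A machine that halts sends what it has
printed, and sends empty strings afterwards. The budget covers the whole play.

\begin{theorem}\label{thm:observed}
(a) Suppose that budgets are positive, independent, and secret, and that
$\Pr[a\le b_i<4a]\le\delta$ for all $i$ and all $a>0$. Then every finite extensive-form game has a
$\delta$-NE.

(b) If $T$ is large, then for every distribution of two integer budgets in $[T,2T]$, whether public
or secret, some zero-sum game in which each player moves once has no $(1/9)$-NE.
\end{theorem}

\begin{proof}
For (a), any mixture of deterministic $m$-step machines can be simulated exactly in $4m$ steps, by
Kuhn's passage from mixed to behavior strategies \cite{Kuhn}. At each point the simulator advances
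the head, prints 0, prints 1, sends, or halts, with the probability that the mixture does so given
everything seen and done so far. Three biased coins suffice to choose among five options.

Now repeat the proof of Theorem~\ref{thm:secret}, with $\D_i(b_i/4)$ in the auxiliary game and with
this simulation in place of sampling. Lemma~\ref{lem:shift}, applied to $\log b_i$ with $w=2$, gives
a map $\phi$ that divides the budget by at least 4 with error $\delta$.

For (b), choose $a\in\{T,\lceil3T/2\rceil\}$ so that $b_1$ lies in $I=[a,a+T/2]$ with probability at
least $1/2$. Player 1 prints $x$. Nature tosses a fair coin and shows player 2 either the first $T-1$
bits of $x$ or a uniformly random string of that length. Player 2 guesses the coin. Player 1 gets 0
if $|x|<a$, and 1 if $|x|>a+T/2$. Otherwise he gets 1 if the guess is wrong and 0 if it is right.

Fix a profile. By rewriting his action as $b_1$ uniformly random bits, player 1 gets at least
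$\Pr[b_1>a+T/2]+1/4$. He has at most $(T+1)^2$ signals. So, by (P3), his machines for budgets in $I$
print at most $(T+1)^22^{T/2}$ different strings of length at least $a$. In $T$ steps, player 2 can
test whether the string shown is a prefix of one of them, and guess accordingly. This holds player 1
to $\Pr[b_1>a+T/2]+o(1)$. So one of the players has regret at least $1/8-o(1)$.
\end{proof}

\section{Conclusion}

Whether step-bounded players have an approximate equilibrium depends on what they know about each
other's bounds. In simultaneous-move zero-sum games, almost any pair of bounds will do. In general
games, public bounds can always be exploited, and in standard environments the guarantee returns
exactly when the bounds are unpredictable at the scale of $\log T$ steps.

Several questions remain. With a public signal, our bounds leave a gap between $\kappa^2$ and
$\kappa$, and we have not tried to optimize the constant in Theorem~\ref{thm:public}. For arbitrarily
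correlated signals, we have a sufficient condition but no characterization. Finally, our equilibria
are found by Nash's theorem and then built into the machines. It would be interesting to know when
uniform players can find them within their own budgets.

\end{document}
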